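# Finding Minimum Spanning Trees with $O(m\,\alpha(m,n))$ Comparisons: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chazelle and Pettie that the minimum spanning forest of a graph with $m$ edges and $n$ vertices can be found deterministically in $O(m\,\alpha(m,n))$ time. Like Pettie, we use the soft heap as a black box and count only comparisons between edge costs. The optimal algorithm of Pettie and Ramachandran then attains the same bound on a pointer machine.

The proof rests on a dichotomy: a dense graph either has a small dense subgraph, or can be contracted to a much denser graph by one soft heap pass. No contraction hierarchy is needed. The bound is weaker than the recent linear bound of Khanna, Putterman and Song; our contribution is the simplicity of the proof.

## 1 Introduction

We study the deterministic complexity of finding a minimum spanning tree (MST), or a minimum spanning forest (MSF) if the graph is disconnected, when edge costs can only be compared. Borůvka's algorithm [Bor26] takes $O(m\log n)$ time. Yao [Yao75] lowered this to $O(m\log\log n)$, Fredman and Tarjan [FT87] to $O(m\log^* n)$, and Gabow et al. [GGST86] to $O(m\log\log^* n)$. With randomization, linear expected time suffices [KKT95].

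Chazelle [Chaz00b], and later but independently Pettie [Pet99], proved the bound $O(m\,\alpha(m,n))$, where $\alpha$ is an inverse of Ackermann's function. Both proofs use soft heaps [Chaz00a] to build a hierarchy of contractible subgraphs, with many levels under construction at once. Most of their work goes into keeping these levels consistent and limiting the number of edges that the heaps corrupt.

Pettie and Ramachandran [PR02] showed that it is enough to count comparisons. Let $\mathcal T^*(m,n)$ be the maximum, over graphs with $m$ edges and $n$ vertices, of the least depth of a comparison tree that determines the MSF. Their theorem is that one deterministic pointer machine algorithm finds the MSF of every such graph in $O(\mathcal T^*(m,n))$ time, once isolated vertices have been removed. It gives no bound on $\mathcal T^*$ itself. We therefore work, as [Pet99] does, in the *decision tree model*, where all computation other than comparing costs is free.

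Khanna, Putterman and Song [KPS26] recently proved that $\mathcal T^*(m,n)=O(m)$, which also implies the inverse-Ackermann bound. As described in [GHM26, Zad26], their argument projects edges onto selected portal vertices, following a schedule fixed in advance by exhaustive search. The complete account in [GHM26, Section 22.1] takes about nine pages.

Here we give a short direct proof of the inverse-Ackermann bound. Our recursive procedure does not compute a spanning tree. It only has to find *some* edges outside the MSF, spending few comparisons *per edge found*, so it may confine itself to any subgraph. If there is a small dense subgraph, it moves there at no cost. If there is none, then contracting small clusters destroys few edges, and it moves to the much denser contracted graph at a constant cost per edge. These two cases are the inner and outer terms of Ackermann's recurrence $A(t,j)=A(t-1,A(t,j-1))$.

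Several ingredients are borrowed. Lemma 3.1 is an edge-by-edge form of the contractibility arguments in [Chaz00b, Pet99, PR02]. The procedure of Section 4 is a variant of the Partition procedure of [PR02], which descends from [Jar30, FT87]. Alternating edge removal with Borůvka steps comes from [KKT95], and reading $\alpha$ off a top-down recurrence is in the spirit of [SS05]. To our knowledge, the new part is the dichotomy, together with the charge per edge found.

## 2 The Soft Heap

A soft heap is a deterministic comparison-based priority queue that may raise the keys of the items it holds. An item whose key has been raised is *corrupted*. We need two operations:

- `insert` adds an item with a given key.
- `deletemin` removes and returns an item whose current key is smallest.

We use the following theorem of Chazelle [Chaz00a], with the error rate fixed at $1/16$. See [KTZ13] for a simplified proof.

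**Theorem 2.1** *Starting from an empty soft heap, any sequence of $N$ insertions and at most $N$ deletemins takes $O(N)$ comparisons and leaves at most $N/16$ corrupted items in the heap.*

Every current key is the original key of some inserted item, so the corrupted items can be identified with at most $N$ further comparisons. The theorem does not limit how many of the *removed* items were corrupted.

## 3 Preliminaries

Graphs may have loops and parallel edges, which form cycles of length one and two. Contracting an edge removes it and merges its endpoints. All other edges are kept, including those that become loops. A vertex set $S$ *spans* the edges with both endpoints in $S$, and $G[S]$ is the subgraph it induces.

The input costs are distinct; ties can be broken by edge number. Equal costs may arise temporarily when a heap raises keys.

Call an edge *redundant* if it lies on a cycle that has no costlier edge. When costs are distinct, the cycle property says that redundant edges lie outside the MSF. Deleting any set of them therefore leaves the MSF unchanged.

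A *Borůvka step* deletes all loops, then all isolated vertices, and then selects the cheapest edge at each vertex and contracts the selected edges. These edges, together with the MSF of the resulting graph, form the MSF. The step makes at most two comparisons per edge and at least halves the number of vertices.

We will look for redundant edges after changing the graph by three kinds of *moves*:

- (a) Delete an edge or an isolated vertex.
- (b) Raise the cost of an edge.
- (c) Contract an edge that is a cheapest non-loop edge at one of its endpoints.

**Lemma 3.1** *Let $G'$ be obtained from $G$ by a sequence of moves. If $e$ is redundant in $G'$ and its cost was never raised, then $e$ is redundant in $G$.*

**Proof:** It suffices to consider one move. Let $Z$ be a cycle of $G'$ on which $e$ has maximum cost. After a move (a) or (b), $Z$ is such a cycle in $G$ too.

Suppose the move contracts $g=(x,y)$, a cheapest non-loop edge at $x$. In $G$, the edges of $Z$ form either a cycle, in which case we are done, or a path from $x$ to $y$. The first edge $f$ of this path is a non-loop edge at $x$, so $\mathrm{cost}(g)\le \mathrm{cost}(f)\le \mathrm{cost}(e)$. Hence $e$ has maximum cost on the cycle $Z\cup\{g\}$. $\square$

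## 4 Contracting a Locally Sparse Graph

The following procedure runs Jarník's algorithm with a soft heap, from one vertex after another. Each vertex is either *free* or a *root*, and initially all are free. A phase grows a free vertex $x$ until it consists of $s$ vertices of $G$, meets a root, or runs out of edges. Edges are keyed by cost. Whenever the heap raises a key, we regard the cost of that edge as raised with it.

```
Contract(G, s)
  While there is a free vertex x, perform the following phase.
  (1) Let S = {x}. Insert the non-loop edges at x into a new soft heap.
  (2) While x is free, |S| < s, and the heap is not empty:
        Let g = deletemin.
        If g joins x to another vertex y:
          Contract g, and call the merged vertex x.
          If y was a root, x replaces it as a root.
          Otherwise add y to S, and insert the former edges of y
            that are not now loops.
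  (3) Delete from the graph the corrupted edges still in the heap
      and the remaining edges spanned by S.
  (4) If x is free: make it a root if |S| = s, and delete it otherwise.
  Return the resulting graph.
```

Between phases, every free vertex is an untouched vertex of $G$. Thus the sets $S$ of the different phases are disjoint subsets of $V(G)$. In step (3), "spanned" refers to endpoints in $G$.

**Lemma 4.1** *Let $G$ have $m$ edges and $n$ vertices, and let $s\ge1$ be an integer. Suppose every set $S$ of at most $s$ vertices spans at most $d|S|$ edges. Then Contract$(G,s)$ makes at most $c_0m$ comparisons, for an absolute constant $c_0\geq 1$, and returns a graph $G'$ such that:*

1. *every edge of $G'$ has its original cost, and every edge redundant in $G'$ is redundant in $G$;*
2. *$G'$ has at most $n/s$ vertices and at least $\frac78m-(d+1)n$ edges.*

**Proof:** At the start of each iteration of step (2), every edge in the heap is incident to $x$, and every non-loop edge at $x$ is in the heap. Each contraction is therefore a move (c). If step (4) deletes $x$, then the heap was empty, so step (3) left $x$ isolated. Hence $G'$ is obtained from $G$ by moves.

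Consider an edge whose cost is raised during a phase. If it stays in the heap, step (3) deletes it. If `deletemin` returns it, then it is either contracted or is a loop at the free vertex $x$. Such a loop is spanned by $S$, so step (3) deletes it too. No raised edge survives its phase, and part 1 follows from Lemma 3.1.

Every vertex of $G'$ is a root. The number of roots grows only in step (4), by one, and only when $|S|=s$. So there are at most $n/s$ roots.

An edge is inserted only when one of its endpoints enters a set $S$, so there are at most $2m$ insertions in all. By Theorem 2.1, the phases together make $O(m)$ comparisons and leave at most $m/8$ corrupted edges in their heaps. Apart from these, a phase removes only the at most $d|S|$ edges spanned by $S$, and at most one edge contracted into a root. Summed over the phases, this is at most $(d+1)n$ edges. $\square$

## 5 The Algorithm

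Define Ackermann's function by

$$
\begin{array}{ll}
A(-1,j)=j+2 & (j\ge0),\\
A(t,0)=\min\{t,2\} & (t\ge0),\\
A(t,j)=A(t-1,A(t,j-1)) & (t\ge0,\ j\ge1).
\end{array}
$$

Then $A(0,j)=2j$, $A(1,j)=2^j$, and $A(t,1)=A(t-1,2)$ for $t\ge2$. For $t,j\ge1$ this is exactly the function used in [Pet99]; the extra values simplify our base case. As there, with logarithms to base two,

$$\alpha(m,n)=\min\{i\ge1 : A(i,\lceil m/n\rceil)>\log n\}.$$

The procedure Prune finds redundant edges in a graph $G$ with $m$ edges and $n$ vertices. For integers $t\ge-1$ and $j\ge0$, we say that the call Prune$(G,t,j)$ is *legal* if

$$1\le n\le 4^{A(t,j)}\qquad\text{and}\qquad m\ge4^{j+2}\,n .$$

```
Prune(G, t, j)
  (1) If G has a loop, return it.
      If G has two parallel edges, return the costlier one.
  (2) Let a = A(t, j-1) and s = 4^a.
      If some set S of vertices, 1 ≤ |S| ≤ s, spans at least
      4^(j+1)·|S| edges, return Prune(G[S], t, j-1).
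  (3) Let G' = Contract(G, s) and X = ∅.
      While |X| < m/4, add to X the edges returned by
        Prune(G' - X, t-1, a).
      Return X.
```

All unspecified choices are made in a fixed order. The search in step (2) does not look at costs, so it is free in our model.

**Lemma 5.1** *A legal call Prune$(G,t,j)$ makes only legal calls, terminates, and returns a nonempty set of edges that are redundant in $G$.*

**Proof:** We use induction on $(t,j)$ in lexicographic order. The claim is clear if the call returns in step (1). Otherwise $G$ is simple, so

$$4^{j+2}\le m/n<n\le4^{A(t,j)}.$$

Thus $A(t,j)>j+2$, which rules out both $t=-1$ and $j=0$. In particular $a$ is defined and $A(t,j)=A(t-1,a)$.

If step (2) finds a set $S$, its call is legal by the choice of $S$, and edges redundant in $G[S]$ are redundant in $G$.

If it finds none, Lemma 4.1 applies with $d=4^{j+1}$. Since $dn\le m/4$ and $n\le m/16$, the graph $G'$ has at least $m/2$ edges. Its number of vertices $n'$ satisfies

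$$1\le n'\le n/4^a\le 4^{A(t-1,a)}.$$

As long as $|X|<m/4$, the number of edges of $G'-X$ exceeds

$$m/4\;\ge\;4^{j+1}n\;\ge\;4^{j+1+a}\,n'\;\ge\;4^{a+2}\,n'.$$

So each call in step (3) is legal, and by induction it adds at least one new edge to $X$. The added edges are redundant in $G'-X$, hence in $G'$, and hence in $G$ by Lemma 4.1. The loop ends with $|X|\ge m/4>0$. $\square$

The main algorithm prunes when the graph is dense and takes a Borůvka step when it is sparse. Here $m\ge1$ and $n$ refer to the input graph, and the parameters are computed only once.

```
MSF(G)
  (1) Let α = α(m,n). Let k ≥ 0 be the least integer with 4^k ≥ m/n.
      Let D = 4^(k+3). Delete all isolated vertices.
  (2) While G has an edge:
        If |E(G)| ≥ D·|V(G)|, delete the edges returned by
          Prune(G, α+1, k+1).
        Otherwise perform a Borůvka step and output the edges it contracts.
```

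It may help to see why the hierarchy of [Chaz00b, Pet99] is no longer needed. Edges that become internal to a cluster are removed from a soft heap, and each removal allows the heap to corrupt another edge. Those algorithms must make progress on internal edges at every scale, so they keep several heaps for each level of the hierarchy and restore their invariants by fusions. Contract sets all edges spanned by $S$ aside, whether corrupted or not. It can afford to, because it runs only when step (2) of Prune has established that there will be few of them.

## 6 Running Time

Let $c=4c_0$, where $c_0$ is the constant of Lemma 4.1.

**Lemma 6.1** *A legal call Prune$(G,t,j)$ that returns the set $X$ makes at most $c(t+2)|X|$ comparisons, including those in its recursive calls.*

**Proof:** We use the same induction. A return in step (1) costs at most one comparison. Step (2) makes no comparison of its own and returns the result of a call with the same $t$.

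In step (3), Contract makes at most $c_0m\le c|X|$ comparisons, since $|X|\ge m/4$ at the end. The recursive calls have parameter $t-1$ and return disjoint sets whose union is $X$. Together they make at most $c(t+1)|X|$ comparisons. $\square$

**Theorem 6.1** *The minimum spanning forest of a graph with $m\ge1$ edges and $n$ vertices can be found deterministically with $O(m\,\alpha(m,n))$ comparisons of edge costs. Consequently, once isolated vertices are removed, it can be found deterministically in $O(m\,\alpha(m,n))$ time on a pointer machine.*

**Proof:** We first check that MSF makes only legal calls. Let $i\ge2$ and suppose that $A(i-1,x)\ge2^x$ for all $x\ge 0$, as is the case for $i=2$. Then $A(i,0)=2$ and $A(i,j)\ge2^{A(i,j-1)}$. So $A(i,\cdot)$ is increasing and dominates the sequence $2,4,16,65536,\dots$, which gives $A(i,j)\ge4^j$. By induction these conclusions hold for every $i\ge2$. The function $A(1,\cdot)$ is also increasing. Since $4^k\ge\lceil m/n\rceil$,

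$$A(\alpha+1,k+1)=A(\alpha,A(\alpha+1,k))\ge A(\alpha,4^k)\ge A(\alpha,\lceil m/n\rceil)>\log n .$$

The current graph therefore always has at most $n\le4^{A(\alpha+1,k+1)}$ vertices. The required density is $4^{k+3}=D$, which is tested before each call.

By Lemma 5.1, each call deletes a nonempty set of redundant edges. Each Borůvka step also removes an edge. Hence MSF terminates and outputs the minimum spanning forest.

Each edge is deleted at most once, so by Lemma 6.1 all the calls to Prune together make at most $c(\alpha+3)m$ comparisons.

Let $n_0\le\min\{n,2m\}$ be the number of vertices left after step (1) of MSF. Either $k=0$ or $4^k<4m/n$, and in both cases $Dn_0\le256m$. For $i=0,1,\dots$, the $i$th Borůvka step starts with at most $n_0/2^i$ vertices, and hence with fewer than $Dn_0/2^i$ edges. These steps together make at most $4Dn_0\le1024m$ comparisons.

Thus $\mathcal T^*(m,n)=O(m\,\alpha(m,n))$. The pointer machine bound follows from the theorem of [PR02] stated in Section 1. $\square$

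## 7 Conclusion

Given the soft heap, the inverse-Ackermann bound on comparisons needs only one contraction lemma and one double induction. The argument makes real use of free computation, since we give no efficient way to carry out step (2) of Prune. As in [Pet99], and unlike in [Chaz00b], the bound on machine time is obtained through [PR02]. It would be interesting to know whether an equally short argument gives the linear bound of [KPS26].
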